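\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Symplectic Hamiltonian networks need not possess network targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian network is trained by matching one step of an integrator to the exact flow. Its network target is a Hamiltonian for which the match is exact on all data. For symplectic integrators a target is known to exist as a formal series in the step size $h$. This paper shows that it can fail to exist as a function. For the pendulum, the two-stage Gauss method and all but countably many $h$, no Lipschitz vector field has zero loss near the stable equilibrium, if the stages are Lipschitz and fix that equilibrium. The proof turns a target into an iterative square root of an area-preserving map and excludes the root by an arithmetic argument. Under a Lipschitz bound that makes the implicit equations contractive, the expected loss then has a positive infimum, and some symplectic Runge--Kutta methods of arbitrarily high order share this defect. For the St\"ormer--Verlet method with small $h$, the answer depends on the phase space. Every Hamiltonian $|p|^2/2+V(q)$ with smooth $V$ has a smooth target on each compact subset of its Euclidean phase space. The rotating pendulum has no $C^1$ target periodic in the angle, for $h$ outside a discrete set, if the stage is continuous and stays near the data.
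\end{abstract}

\section{Introduction}

Recovering a differential equation from snapshots of its solutions has become a standard use of neural networks. When the system is conservative, it is natural to build this fact into the model. The Hamiltonian networks (HNets) of \cite{gdy} do so for
\begin{equation}\label{eq:ham}
\dot y=J^{-1}\nabla H(y),\qquad y=(p,q)\in\R^{2d},\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},
\end{equation}
by parametrizing the scalar function $H$. If the data are pairs $(y,\phi_h(y))$, where $\phi_h$ is the flow of (\ref{eq:ham}), the loss compares $\phi_h(y)$ with one step of a numerical integrator. The experiments in \cite{srnn,zjt} favour symplectic integrators for this purpose.

Zhu, Jin and Tang \cite{zjt} asked which function such a network is trying to learn. They called a function with zero loss on arbitrary data a \emph{network target}, and they based their error analysis on it. Their explanation of the experiments is that a symplectic HNet possesses a network target, whereas a non-symplectic one may not. As they point out, the analysis is formal: it shows that every coefficient of a power series in $h$, the inverse modified equation, is Hamiltonian. The same series underlies the modifying integrators of \cite{chv}.

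Later work has gone in two directions. Truncations of the series were estimated rigorously in \cite{imde,node}, with a small remainder. Exact targets were constructed for the symplectic Euler method and the implicit midpoint rule, where they are generating functions \cite{dm,oo,hmov}. These two methods evaluate the Hamiltonian at a single point, which can be read off from the data. With two evaluation points, zero loss is a nonlinear functional equation. We know of no earlier work that decides its solvability for the two standard methods of this kind, the fourth-order Gauss method and the St\"ormer--Verlet method. Divergence of the series would not decide it, because a divergent series can be the asymptotic expansion of an exact solution.

The main result of this work is that symplecticity does not guarantee a network target. The counterexample is the pendulum, the first test problem of \cite{zjt}. For all but countably many $h$, the two-stage Gauss method has no Lipschitz target on any neighbourhood of the stable equilibrium, even among non-Hamiltonian vector fields (Theorem \ref{thm:gauss}). The stages are assumed to be Lipschitz and to fix the equilibrium, and no bound on the Lipschitz constants is needed. The conclusion also holds almost surely for random analytic potential wells. When $h$ times the Lipschitz constant is suitably bounded, the expected loss has a positive infimum, and this also happens for some symplectic methods of arbitrarily high order (Theorem \ref{thm:order}). The formal theorem of \cite{zjt} remains true, so the obstruction is invisible at every order in $h$.

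For the St\"ormer--Verlet method with small steps, we prove that systems $|p|^2/2+V(q)$, including the Kepler problem, do have smooth targets on compact subsets of Euclidean phase space (Theorem \ref{thm:exist}). On the cylinder, however, the rotating pendulum has no $C^1$ target with a continuous stage near the data, except possibly for a discrete set of steps (Theorem \ref{thm:cyl}).

Several ideas are borrowed from dynamical systems. The cycles of a given even length of a square $g\circ g$ come in pairs. This classical observation \cite{kcg} was used for Hamiltonian diffeomorphisms in \cite{af,ps}, where the map can be chosen freely. Here the map is prescribed, and the difficulty is to prove that infinitely many of its resonant coefficients are nonzero. The birth of periodic orbits at a resonance is described in \cite{meyer}. The proof of Theorem \ref{thm:cyl} uses analytic continuation of periodic curves, in the spirit of \cite{ams}, and a positivity argument known for the semistandard map \cite{gp}.

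The rest of the paper has the following plan. Section \ref{sec:root} defines exact targets and connects them with square roots. Section \ref{sec:gauss} treats the Gauss method and higher orders, and Section \ref{sec:verlet} treats the St\"ormer--Verlet method. The last section states what remains open.

\section{Network targets and iterative square roots}\label{sec:root}

\subsection{Exact network targets}

A Runge--Kutta method with tableau $(A,b)$ and $\sum_i b_i=1$ is given by
\begin{equation}\label{eq:rk}
Y_i=y+h\sum_j a_{ij}f(Y_j),\qquad \Phi_h(f,y)=y+h\sum_i b_if(Y_i).
\end{equation}
We call a tableau symplectic if $b_ia_{ij}+b_ja_{ji}-b_ib_j=0$ for all $i,j$. The method is then symplectic \cite[Section VI.4]{hlw}.

\begin{definition}
A vector field $f$ is a \emph{target} on $U$ if there are stage maps $y\mapsto Y_i(y)$ that solve (\ref{eq:rk}) with $\Phi_h(f,y)=\phi_h(y)$ for all $y\in U$. A function $K$ is a \emph{network target} if $J^{-1}\nabla K$ is a target.

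If $0$ is an equilibrium of (\ref{eq:ham}), a \emph{local target} is a vector field defined near $0$ that is a target on some neighbourhood of $0$, with $Y_i(0)=0$. It is called continuous, or Lipschitz, if $f$ and the $Y_i$ are so near $0$.
\end{definition}

The conditions on the stages are automatic in the usual setting for implicit methods. Suppose that $f$ is globally Lipschitz and
\begin{equation}\label{eq:contr}
\gamma:=2h\Lip(f)\,\|A\|_\infty\|b\|_1<1 .
\end{equation}
By the contraction principle the stages are unique and Lipschitz in $y$. With $M=\max_j|f(Y_j)|$, we have $|f(Y_j)-\sum_i b_if(Y_i)|\le\gamma M$ and $|f(y)|\le 2M$. Hence
\begin{equation}\label{eq:coer}
h|f(y)|\le \frac{2}{1-\gamma}\,|\Phi_h(f,y)-y| .
\end{equation}
If such an $f$ is a target near an equilibrium $0$, then $f(0)=0$ and $Y_i(0)=0$, so $f$ is a Lipschitz local target.

\subsection{The Gauss method as a square}

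For a tableau $\Theta=(A,b)$, let $\Theta^{(2)}$ be the tableau of two consecutive steps of size $h/2$. For $\kappa\neq0$, define
\[
D_\kappa(A,b)=\Big(\kappa A+\frac{1-\kappa}{2}\mathbf 1b^T,\ b\Big).
\]
This operation multiplies $b_ia_{ij}+b_ja_{ji}-b_ib_j$ by $\kappa$, so it preserves symplecticity. Its inverse is $D_{1/\kappa}$. From now on $\kappa=2/\sqrt3$.

\begin{example}
If $\Theta$ is the implicit midpoint rule, then $\Theta^{(2)}$ and $D_\kappa\Theta^{(2)}$ have weights $(\frac12,\frac12)$ and matrices
\[
\begin{pmatrix}\frac14&0\\[2pt] \frac12&\frac14\end{pmatrix},\qquad
\begin{pmatrix}\frac14&\frac14-\frac{\sqrt3}{6}\\[2pt] \frac14+\frac{\sqrt3}{6}&\frac14\end{pmatrix}.
\]
Thus $D_\kappa\Theta^{(2)}$ is the two-stage Gauss method.
\end{example}

Put
\[
\cA_h=\frac{1+\kappa}{2}\,\mathrm{id}+\frac{1-\kappa}{2}\,\phi_h,\qquad
\cB_h=\frac{1-\kappa}{2}\,\mathrm{id}+\frac{1+\kappa}{2}\,\phi_h .
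\]
Suppose that $Y_i$ are the stages of a step of $D_\kappa(A,b)$ from $y$ to $\phi_h(y)$. Substituting $h\sum_ib_if(Y_i)=\phi_h(y)-y$ gives
\begin{equation}\label{eq:dil}
Y_i=\cA_h(y)+\kappa h\sum_ja_{ij}f(Y_j),\qquad \cB_h(y)=\cA_h(y)+\kappa h\sum_ib_if(Y_i).
\end{equation}
So the same points are the stages of a step of $(A,b)$, of size $\kappa h$, from $\cA_h(y)$ to $\cB_h(y)$.

Until the end of Section \ref{sec:gauss}, let $d=1$ and $H=p^2/2+V(q)$, where $V=q^2/2+O(q^3)$ is analytic near $0$. In the coordinates $z=p+iq$ and $w=p-iq$, the linear part of $\phi_h$ is $\mathrm{diag}(\lambda,\lambda^{-1})$ with $\lambda=e^{ih}$. That of $\cA_h$ is $\mathrm{diag}(\alpha(\lambda),\alpha(\lambda^{-1}))$, where
\[
\alpha(x)=\frac{1+\kappa}{2}+\frac{1-\kappa}{2}\,x .
\]
Since $\alpha$ has no zero on the unit circle, the germ
\[
\Psi_h=\cB_h\circ\cA_h^{-1}
\]
at $0$ is defined for every $h$, and is analytic in the point and in $h$. It is determined by the data alone. Its linear part is $\mathrm{diag}(\zeta,\zeta^{-1})$, where
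\begin{equation}\label{eq:zeta}
\zeta=\frac{\lambda\,\alpha(\lambda^{-1})}{\alpha(\lambda)},\qquad (1+\zeta)\alpha(\lambda)=1+\lambda,\qquad \frac{\zeta-1}{\zeta+1}=\kappa\,\frac{\lambda-1}{\lambda+1}.
\end{equation}
Thus $\zeta=e^{i\theta(h)}$ with $\tan(\theta/2)=\kappa\tan(h/2)$, where $\theta$ is analytic and $\theta'>0$.

The map $\Psi_h$ preserves area. Indeed, $\det(s\,\mathrm{Id}+tM)=s^2+st\tr M+t^2$ is symmetric in $s,t$ when $\det M=1$, so $\cA_h$ and $\cB_h$ have the same Jacobian determinant. It is also reversible under $R(p,q)=(-p,q)$. For $y'=R\phi_h(y)$ we have $\cA_h(y')=R\cB_h(y)$ and $\cB_h(y')=R\cA_h(y)$, which gives $R\Psi_hR=\Psi_h^{-1}$.

By a \emph{square root} of $\Psi_h$ we mean a continuous germ $g$ with $g(0)=0$ and $g\circ g=\Psi_h$. Such a germ commutes with $\Psi_h$ and has the inverse $\Psi_h^{-1}\circ g$. It is therefore a homeomorphism, and it is bi-Lipschitz if it is Lipschitz.

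\begin{lemma}\label{lem:root}
If the two-stage Gauss method has a continuous local target, then $\Psi_h$ has a square root. If the target is Lipschitz, so is the root.
\end{lemma}

\begin{proof}
Regard the stages as functions of $x=\cA_h(y)$. Let $\tau=\kappa h/4$ and $g(x)=Y_1+\tau f(Y_1)$. We have $f(0)=0$ by (\ref{eq:rk}), so $g(0)=0$. By (\ref{eq:dil}),
\[
x=Y_1-\tau f(Y_1),\qquad g(x)=Y_2-\tau f(Y_2),\qquad \Psi_h(x)=Y_2+\tau f(Y_2).
\]
The first identity shows that $Y_1$ is injective. By invariance of domain, its image contains a neighbourhood of $0$. So for small $x$ there is $x'$ with $Y_1(x')=Y_2(x)$. The first two identities give $x'=g(x)$, and the third gives $g(x')=\Psi_h(x)$.
\end{proof}

\section{HNets based on the Gauss method}\label{sec:gauss}

\begin{theorem}\label{thm:gauss}
Let $H=p^2/2+V(q)$ with $V=1-\cos q$.
\begin{enumerate}[(a)]
\item There is a countable set $E$ such that, for $h\in(0,\infty)\setminus E$, the map $\Psi_h$ has no Lipschitz square root, and the two-stage Gauss method has no Lipschitz local target.
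\item For a residual set of $h\in(0,\infty)$, the map $\Psi_h$ has no square root, and the method has no continuous local target.
\end{enumerate}
Both statements also hold almost surely for $V=q^2/2+\sum_{k\ge3}v_kq^k$, if the $v_k$ are independent real random variables without atoms and $|v_k|\le C^k$ for a constant $C$.
\end{theorem}

We first show that certain resonances of $\Psi_h$ are nondegenerate. We then follow the periodic orbits born at these resonances and show that they cannot be paired.

\subsection{Resonant coefficients}

Call $N$ \emph{admissible} if $N=\ell+1$ with a prime $\ell\equiv7\pmod{12}$. There are infinitely many such $N$, all even. By quadratic reciprocity, $3$ is not a square modulo $\ell$.

\begin{lemma}\label{lem:arith}
For the pendulum, let $N$ be admissible and let $h>0$ be such that $\zeta$ is a primitive $N$-th root of unity. Then no formal curve $\Gamma(u)=(u,0)+O(u^2)$ in the complex coordinates $(z,w)$ satisfies
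\begin{equation}\label{eq:curve}
\Psi_h(\Gamma(u))=\Gamma(\zeta u)+O(u^N).
\end{equation}
For the random potentials, the same holds almost surely for all such $N$ and $h$.
\end{lemma}

\begin{proof}
We show that the obstruction to (\ref{eq:curve}) is a sum in which exactly one term has $\ell$ in its denominator.

\emph{Step 1: a prime ideal.} The $N$-th cyclotomic polynomial has at least four distinct roots in $\overline{\mathbb F}_\ell$, all of order $N$. One of them is not a root of $X^2+14X+1$. Hence the number field $\Q(i,\sqrt3,\zeta)$ has a prime ideal above $\ell$ that does not contain $\zeta^2+14\zeta+1$. Let $\cO$ be its local ring. Then $2$, $\kappa$, $1+\zeta$ and $1-\zeta^j$ for $0<j<N$ are units of $\cO$. So are
\[
\sigma=\frac{\zeta-1}{\kappa(\zeta+1)}\qquad\text{and}\qquad 1-\sigma^2=\frac{\zeta^2+14\zeta+1}{4(\zeta+1)^2}.
\]
By (\ref{eq:zeta}), $\lambda=(1+\sigma)/(1-\sigma)$. Therefore $\lambda$, $\lambda\pm1$ and $\alpha(\lambda^{\pm1})$ are units.

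In the residue field, $\zeta^\ell=\zeta^{-1}$. Also $\kappa^\ell=-\kappa$ there, since $\kappa^2=4/3$ is not a square modulo $\ell$. Thus the Frobenius map fixes $\sigma$ and $\lambda$, and $\lambda^N-1$ has the same residue as $\lambda^2-1$. Consequently
\begin{equation}\label{eq:unit}
\lambda^N-1\ \text{ is a unit of }\cO .
\end{equation}
Since $e^{ih}$ is algebraic and $h\ne0$, the Hermite--Lindemann theorem shows that $h$ is transcendental. So $\cO[h]$ is a polynomial ring, and $1/\ell\notin\cO[h]$.

\emph{Step 2: the Taylor coefficients of the flow.} The equations of motion are
\[
\dot z=iz+n(q),\qquad \dot w=-iw+n(q),\qquad q=\frac{z-w}{2i},
\]
where $n(q)=q-V'(q)=\sum_kn_kq^k$. For the pendulum, $n_k=\pm1/k!$ for odd $k\ge3$, and $n_k=0$ otherwise.

Expand the solution in the initial values, using variation of constants. Only odd degrees $k$ occur. By induction, the coefficients of degree $k$ are linear combinations of $t^je^{irt}$ with $r$ odd, $|r|\le k$ and $j\le(k-1)/2$. For $k\le\ell$, the integrations divide only by positive integers less than $\ell$, or by powers of $i(r\pm1)$ with $r\pm1$ nonzero, even and of modulus at most $\ell+1$. All these divisors are units.

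Hence the Taylor coefficients of $\phi_h$ of degree at most $\ell$ lie in $\cO[h]$, apart from the contribution of $n_\ell$ in degree $\ell$. Its contribution to the coefficient of $z^\ell$ in the second component is
\begin{equation}\label{eq:top}
\frac{n_\ell}{(2i)^\ell}\int_0^he^{-i(h-t)}e^{i\ell t}\,dt=\frac{n_\ell}{(2i)^\ell}\,\frac{\lambda^N-1}{iN\lambda}.
\end{equation}
By (\ref{eq:unit}), this is a unit divided by $\ell$.

\emph{Step 3: the curve.} Suppose that $\Gamma$ exists. After rescaling $u$, the curve $\gamma=\cA_h^{-1}\circ\Gamma=\sum_k\gamma_ku^k$ has $\gamma_1=(1,0)$ and satisfies $\cB_h(\gamma(u))=\cA_h(\gamma(\zeta u))+O(u^N)$. Let $F_k$ be the coefficient of $u^k$ in the nonlinear part of $\phi_h$ evaluated at $\gamma(u)$. It involves only $\gamma_1,\dots,\gamma_{k-1}$. For $2\le k\le\ell$ we obtain
\[
\begin{pmatrix}\alpha(\lambda)(\zeta-\zeta^k)&0\\0&\alpha(\lambda^{-1})(\zeta^{-1}-\zeta^k)\end{pmatrix}\gamma_k=-\alpha(-\zeta^k)F_k .
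\]
For $k<\ell$ the diagonal entries are units, so $\gamma_k\in\cO[h]^2$ by induction. For $k=\ell$ the second entry vanishes, so the second component of $F_\ell$ must vanish. But this component is the sum of (\ref{eq:top}) and an element of $\cO[h]$, which is a contradiction.

For a general potential, the same recursion determines the second component of $F_\ell$. It is the sum of (\ref{eq:top}), with $n_\ell=-Nv_N$, and a function of $h,v_3,\dots,v_{N-1}$. By (\ref{eq:unit}) it vanishes with probability zero, and there are only countably many pairs $(N,h)$.
\end{proof}

\subsection{Symmetric periodic orbits}

We use the Birkhoff normal form for an analytic family of area-preserving germs with linear part $z\mapsto e^{i\theta(h)}z$ \cite{mho}. Let $N\ge5$, and suppose that $\zeta^j\ne1$ for $0<j<N$ on a compact interval of parameters. Then an area-preserving change of variables, tangent to the identity and analytic also in $h$, brings the map to the form
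\begin{equation}\label{eq:nf}
\xi\mapsto\xi\,e^{i\Omega(|\xi|^2,h)}+c(h)\bar\xi^{N-1}+O(|\xi|^N),
\end{equation}
where $\Omega(I,h)=\theta(h)+\nu(h)I+\cdots$ is a real polynomial in $I$. If $\zeta^N\neq1$ as well, one can take $c=0$. The \emph{twist} $\nu$ has the following description. The number $i\zeta\nu$ is the coefficient of $z^2\bar z$ in the original map, plus an expression that is quadratic in its second-order coefficients and their conjugates, and rational in $\zeta$.

\begin{lemma}\label{lem:twist}
For the pendulum, and almost surely for the random potentials, the zeros of $\nu$ form a discrete set.
\end{lemma}

\begin{proof}
The function $\nu$ is meromorphic near the real axis, so it suffices to show that it is not constant. Small oscillations of $H$ have frequency $1+\nu_0|z|^2+O(|z|^3)$, with $\nu_0=\frac32v_4-\frac{15}4v_3^2$. This number is $-1/16$ for the pendulum, and is almost surely nonzero in the random case. Now $\phi_{2\pi}(z)=z+2\pi i\nu_0z|z|^2+O(|z|^4)$. From $\phi_{h+2\pi}=\phi_h\circ\phi_{2\pi}$ and $\Psi_h\circ\cA_h=\cB_h$ we get
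\[
(\Psi_{h+2\pi}-\Psi_h)(\cA_h(z))=2\pi i\nu_0\lambda\,\alpha(-\zeta)\,z|z|^2+O(|z|^4).
\]
The two maps agree to second order and have different coefficients of $z^2\bar z$. Hence $\nu(h+2\pi)\ne\nu(h)$.
\end{proof}

Let $\Sigma\subset(0,\infty)$ be a compact interval on which $\zeta^j\ne1$ for $1\le j\le9$ and $\nu\neq0$. The interiors of countably many such intervals cover $(0,\infty)$ except for a discrete set. We fix one of them, and the constants in the next lemma depend only on $\Sigma$ and $V$.

Use (\ref{eq:nf}) with $c=0$ and remainder $O(|\xi|^9)$, and write $\xi=\sqrt I\,e^{i\vt}$. Then $\Psi_h$ lifts to
\begin{equation}\label{eq:polar}
\vt'=\vt+\Omega(I,h)+O(I^4),\qquad I'=I+O(I^5).
\end{equation}
The remainders are $I^4$ and $I^5$ times analytic functions of $(\sqrt I,\vt,h)$. Fix $\delta>0$ so small that $(\vt'-\vt-\theta)/(\nu I)\in[\frac12,2]$ for $0<I\le\delta$.

For admissible $N$ and $m$ coprime to $N$, define the \emph{window}
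\[
W_{m,N}=\big\{h:\ 0<(2\pi m/N-\theta(h))\sgn\nu<N^{-3/4}\big\},
\]
where $\sgn\nu$ is the sign of $\nu$ on $\Sigma$. We consider only windows whose closure lies in the interior of $\Sigma$. A window is an open interval, and at one endpoint $h_0$ we have $\theta(h_0)=2\pi m/N$.

For $h\in W_{m,N}$, let $Z(h)$ be the union of all orbits contained in $\{0<I\le\delta\}$ that have \emph{type} $(m,N)$, which means $(\vt_N,I_N)=(\vt_0+2\pi m,I_0)$. Their minimal period is $N$. Finally put $R_0=R$ and $R_1=R\Psi_h$. Both are involutions that conjugate $\Psi_h$ to its inverse.

\begin{lemma}\label{lem:orbits}
If $N$ is large enough, the following hold for all $h\in W_{m,N}$.
\begin{enumerate}[(i)]
\item On $Z(h)$ we have $I\le C|2\pi m/N-\theta(h)|$.
\item Either $Z(h)$ is finite, or $\tr D\Psi_h^N=2$ at all its points.
\item For $j=0,1$, exactly one orbit $O_j(h)\subset Z(h)$ contains a fixed point of $R_j$. The trace $t_j(h)$ of $D\Psi_h^N$ on this orbit is analytic in $h$.
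\end{enumerate}
\end{lemma}

\begin{proof}
For $I_0=I\le N^{-1/2}$ and $n\le N$, equation (\ref{eq:polar}) gives
\begin{equation}\label{eq:iter}
I_n=I+O(I^3),\qquad \vt_n=\vt_0+n\big(\theta+\nu I+O(I^2)\big).
\end{equation}
In the variables $(\vt/N,I)$, the Jacobian of each of these steps is $\left(\begin{smallmatrix}1&\nu/N\\0&1\end{smallmatrix}\right)+O(I/N)$, because $N^2I^4\le1$. Multiplying $N$ such matrices, we find
\begin{equation}\label{eq:der}
\frac{\partial\vt_N}{\partial\vt_0}=1+O(I),\qquad \frac{\partial\vt_N}{\partial I}=N\big(\nu+O(I)\big).
\end{equation}
Hence, for each $\vt_0$, the equation $\vt_N=\vt_0+2\pi m$ has exactly one solution $I=\rho(\vt_0,h)$ in $(0,N^{-1/2}]$. This solution is analytic and satisfies the bound in (i). Its graph is a closed curve $\mathcal C$.

By the choice of $\delta$, every orbit in $Z(h)$ has a point with $I\le2N^{-3/4}/|\nu|$. By (\ref{eq:iter}), the whole orbit then lies in $\{I\le N^{-1/2}\}$, and hence on $\mathcal C$. This proves (i).

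The set $Z(h)$ is the zero set of the analytic function $I_N-I$ on $\mathcal C$. It is therefore finite or all of $\mathcal C$. In the second case $D\Psi_h^N$ has the eigenvalue $1$ and determinant $1$. This proves (ii).

The fixed set of $R_j$ is an analytic curve through the origin, depending analytically on $h$. It has two branches $\vt=\chi_\pm(I)$, analytic in $\sqrt I$, with $\chi_-(0)=\chi_+(0)+\pi$. Since $\chi_\pm'=O(I^{-1/2})$, equation (\ref{eq:der}) shows that $\vt_N-\vt_0$ has derivative $N(\nu+o(1))$ with respect to $I$ along each branch. So each branch meets $\mathcal C$ exactly once, at a point that depends analytically on $h$.

It remains to show that these two points lie on one orbit in $Z(h)$. For initial points on the branch $\chi_+$,
\[
\vt_{N/2}-\chi_-(I_{N/2})+\pi=\frac N2\big(\theta+\nu I+O(I^2)\big)+O(\sqrt I).
\]
By the intermediate value theorem, this equals $\pi m$ at a point $x$ with $0<I\le2N^{-3/4}/|\nu|$. Since $m$ is odd, $\Psi_h^{N/2}(x)$ lies on the other branch. Thus $\Psi_h^{N/2}(x)=R_j\Psi_h^{N/2}R_j(x)=\Psi_h^{-N/2}(x)$, so $x$ has period $N$. By (\ref{eq:iter}), $\vt_N-\vt_0=2\pi m+o(1)$ at $x$. Hence $x$ has type $(m,N)$, and (iii) follows.
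\end{proof}

\begin{lemma}\label{lem:trace}
In each window of Lemma \ref{lem:orbits}, $(t_0-2)(t_1-2)<0$ for $h$ close enough to $h_0$, and $t_0^2-t_1^2$ is not identically zero.
\end{lemma}

\begin{proof}
Now $N$ is fixed, and we use (\ref{eq:nf}) with this $N$ near $h_0$. If $c(h_0)=0$, the curve $(\xi,\bar\xi)=(u,0)$ in the complexified coordinates gives a solution of (\ref{eq:curve}). So $c(h_0)\ne0$ by Lemma \ref{lem:arith}. Put $c'=Nc(h_0)e^{-2\pi im/N}$. Iterating (\ref{eq:nf}) gives, as $(I,h)\to(0,h_0)$,
\[
I_N-I=2I^{N/2}\big(\mathrm{Re}(c'e^{-iN\vt})+o(1)\big),\qquad \vt_N-\vt=N\Omega(I,h)+O(I^{N/2-1}).
\]
These expansions can be differentiated in $\vt$, and in $I$ with the loss of one power of $I$. Let $M$ be the Jacobian of the $N$-th iterate in the variables $(\vt,I)$. Its diagonal entries are $1+O(I^{N/2-1})$, and $\det M=1$. Since $N\ge8$,
\[
\tr M-2=-\det(M-\mathrm{Id})=2N^2\nu I^{N/2}\big(\mathrm{Im}(c'e^{-iN\vt})+o(1)\big).
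\]

Evaluate this at a point of $O_j(h)$ fixed by $R_j$. As $h\to h_0$, the point tends to $0$. The linear parts of $R_0$ and $R_1$ show that its angle tends to $\pi/2-j\pi m/N$ modulo $\pi$. Since $N$ is even and $m$ is odd, the limits of $c'e^{-iN\vt}$ for $j=0$ and $j=1$ are opposite. They are nonzero, and they are purely imaginary because $I_N=I$. So $t_0$ and $t_1$ tend to $2$ from opposite sides.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

By Lemma \ref{lem:root}, it suffices to exclude square roots for $h$ in the interior of a fixed $\Sigma$.

\emph{Step 1: the steps $h$.} Let $k$ be the number of distinct prime factors of $N$. By inclusion and exclusion, an interval of length $x$ contains at least $2^{-k}x-2^k$ integers coprime to $N$. Moreover $2^k=N^{o(1)}$. So every $h$ in the interior of $\Sigma$ lies in a window $W_{m,N}$ for every sufficiently large admissible $N$.

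For (a), remove the zeros of $t_0^2-t_1^2$ in all windows. By Lemmas \ref{lem:orbits} and \ref{lem:trace}, they form a countable set. Every remaining $h$ lies in windows with arbitrarily large $N$ in which $|t_0(h)|\ne|t_1(h)|$.

For (b), let $U_n$ be the set of $h$ such that $(t_0-2)(t_1-2)<0$ in some window with $N\ge n$. It is open. It is dense in $\Sigma$ by Lemma \ref{lem:trace}, since the endpoints $h_0$ of these windows are dense. We take $h\in\bigcap_nU_n$.

In either case, fix such an $h$ and write $\Psi=\Psi_h$. Suppose that $g$ is a square root, Lipschitz in case (a). Take one of the windows just described, with $N$ large. By Lemma \ref{lem:orbits}, the set $Z=Z(h)$ is finite and as close to the origin as we wish.

\emph{Step 2: $g$ and $R$ preserve $Z$.} Let $G$ be one of them, so that $G\Psi=\Psi^eG$ with $e=\pm1$. Lift $G$ to the variables $(\vt,I)$ near the origin, and let $\tau$ be the shift of $\vt$ by $2\pi$. The lifts satisfy $G\tau=\tau^sG$ and $G\Psi=\tau^k\Psi^eG$, where $s=\pm1$ and $k\in\mathbb Z$ do not depend on $N$. So $G$ takes an orbit of type $(m,N)$ to one of type $(m',N)$, with $em'=sm-kN$.

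As $N\to\infty$, both orbits approach the origin, and both $2\pi m/N$ and $2\pi m'/N$ tend to $\theta$. Hence $(s-e)\theta=2\pi k$. Since $\zeta^2\ne1$, we get $s=e$, $k=0$ and $m'=m$.

\emph{Step 3: parity.} Call two orbits in $Z$ equivalent if the germ of $\Psi^N$ at the first is conjugate to the germ of $\Psi^N$ or $\Psi^{-N}$ at the second. The conjugacy is required to be bi-Lipschitz in case (a) and topological in case (b). Both $g$ and $R$ act as involutions on each equivalence class.

The involution $g$ fixes no orbit. Indeed, $g(x)=\Psi^j(x)$ would give $\Psi(x)=\Psi^{2j}(x)$, so the even number $N$ would divide $2j-1$. Hence every class contains an even number of orbits.

If $R$ fixes an orbit, then $R(x)=\Psi^n(x)$ for a point $x$ on it and some $n\ge0$. The point $\Psi^{\lfloor n/2\rfloor}(x)$ is then fixed by $R_0$ or $R_1$, according to the parity of $n$. So the orbits fixed by $R$ are exactly $O_0$ and $O_1$, and these are distinct because their traces differ. An involution of a set of even size has an even number of fixed points. Therefore $O_0$ and $O_1$ are equivalent.

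\emph{Step 4: the contradiction.} Consider a fixed point whose Jacobian has determinant $1$ and trace $t\ne2$. Its index is $\sgn(2-t)$, and the inverse map has the same trace. Since the index is a topological invariant, this contradicts $(t_0-2)(t_1-2)<0$ and proves (b).

In case (a), centre the conjugacy $G$ at the two periodic points. By the Arzel\`a--Ascoli theorem, $G(rx)/r$ converges along a sequence $r\to0$. The limit is a bi-Lipschitz homeomorphism of $\R^2$ that fixes $0$ and conjugates two matrices in $SL_2(\R)$ with traces $t_0$ and $t_1$. These matrices have the same spectral radius. If it exceeds $1$, then $|t_0|=|t_1|$. If it equals $1$ and the powers of the matrices are unbounded, then $|t_0|=|t_1|=2$. Otherwise both are linearly conjugate to rotations. Topologically conjugate rotations have the same angle up to sign, so $t_0=t_1$. Each case contradicts Step 1. \qed

\subsection{Higher orders and the minimal loss}

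The absence of a target has a consequence that no increase in network size can remove.

\begin{theorem}\label{thm:order}
For every $r\ge1$ there are a symplectic Runge--Kutta method of order at least $r$ and a constant $c>0$ with the following property. Let $\phi_h$ be the flow of the pendulum, let $h\in(0,\infty)\setminus E$, and let $\mu$ be a probability measure whose support contains a neighbourhood of the origin. Then
\begin{equation}\label{eq:floor}
\inf_{h\Lip(f)\le c}\ \int|\Phi_h(f,y)-\phi_h(y)|^2\,d\mu(y)>0,
\end{equation}
where $f$ ranges over vector fields on $\R^2$. The two-stage Gauss method has this property with $c=1/2$.
\end{theorem}

\begin{proof}
The elementary weights of a tableau on the rooted trees of order at most $r$ define an element of the truncated Butcher group \cite[Section III.1]{hlw}, which is a nilpotent Lie group. Let $\mathcal S$ be the set of elements given by symplectic tableaux, without the condition $\sum_ib_i=1$. Composition and the inverse $(A-\mathbf 1b^T,-b)$ preserve symplectic tableaux, so $\mathcal S$ is a subgroup. The paths $(tA,tb)$ show that it is arcwise connected.

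An arcwise connected subgroup of a Lie group is a connected Lie subgroup \cite{yamabe}, and the exponential map of a connected nilpotent Lie group is onto. So every element of $\mathcal S$ is a square in $\mathcal S$.

Let $\mathcal G$ be a Gauss tableau of order at least $r$. By the above, there is a symplectic $\Theta$ such that $\Theta^{(2)}$ and $D_{1/\kappa}\mathcal G$ have the same weights up to order $r$. The weights of $D_\kappa(A,b)$ are polynomials in weights of $(A,b)$ of no greater order, since replacing a factor $a_{ij}$ by $b_j$ cuts an edge of the tree. Hence the symplectic method $D_\kappa\Theta^{(2)}$ has order at least $r$.

Choose $c$ so small that (\ref{eq:contr}) holds for this method, and for $\Theta$ with step $\kappa h/2$. Suppose that the infimum is zero. Along a subsequence of a minimizing sequence, $\Phi_h(f_n,\cdot)\to\phi_h$ almost everywhere with respect to $\mu$. By (\ref{eq:coer}), the $f_n$ are bounded at one point, so a further subsequence converges locally uniformly to some $f$ with $h\Lip(f)\le c$. The stages converge as well. By continuity, $f$ is a target on the support of $\mu$, and $f(0)=0$.

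Let $g$ be the step of $\Theta$ with size $\kappa h/2$ applied to $f$. By (\ref{eq:dil}) and uniqueness of the stages, $g$ is a Lipschitz square root of $\Psi_h$. This contradicts Theorem \ref{thm:gauss}. For the two-stage Gauss method, $\Theta$ is the midpoint rule, and $c=1/2$ satisfies both conditions.
\end{proof}

For compactly supported $\mu$, cut-off truncations of the inverse modified equation show that the infimum in (\ref{eq:floor}) is $O(h^k)$ for every $k$. The theorem concerns exact fitting and does not reduce the order of accuracy.

\section{HNets based on the St\"ormer--Verlet method}\label{sec:verlet}

For a Hamiltonian $K(p,q)$, not necessarily separable, the St\"ormer--Verlet method is
\begin{equation}\label{eq:sv}
\begin{aligned}
p_{1/2}&=p_0-\tfrac h2K_q(p_{1/2},q_0),\\
q_1&=q_0+\tfrac h2\big(K_p(p_{1/2},q_0)+K_p(p_{1/2},q_1)\big),\\
p_1&=p_{1/2}-\tfrac h2K_q(p_{1/2},q_1).
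\end{aligned}
\end{equation}
We call $K\in C^1$ a network target on $U$ if (\ref{eq:sv}) holds with $(p_1,q_1)=\phi_h(p_0,q_0)$ for all $(p_0,q_0)\in U$, for some continuous stage $p_{1/2}(p_0,q_0)$.

Let $H=|p|^2/2+V(q)$. After multiplying all momenta by $h$, the map $\phi_h$ becomes the time-one map $\phi$ of $|p|^2/2+\eps V$, where $\eps=h^2$. With $P=hp_{1/2}$ and $u(P,q)=\frac12h^2K(P/h,q)$, equations (\ref{eq:sv}) become
\begin{equation}\label{eq:svs}
p_0=P+u_q(P,q_0),\quad p_1=P-u_q(P,q_1),\quad q_1-q_0=u_P(P,q_0)+u_P(P,q_1).
\end{equation}
If $V$ has bounded derivatives and $\eps$ is small, exactly one trajectory goes from $q$ to $q'$ in time one. Its action $L(q,q')$ is smooth and symmetric. Its initial and final momenta are $p^-(q,q')=-L_q$ and $p^+(q,q')=L_{q'}$.

\subsection{Mechanical systems in Euclidean space}

\begin{theorem}\label{thm:exist}
Let $V$ be smooth on an open set $D\subset\R^d$, let $H=|p|^2/2+V(q)$, and let $U\subset\R^d\times D$ be compact. For all sufficiently small $h$, the St\"ormer--Verlet method has a network target $K_h\in C^\infty(\R^{2d})$ on $U$. For every $k$, we have $K_h=H+O(h^2)$ in $C^k$ on a fixed neighbourhood of $U$.
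\end{theorem}

\begin{proof}
Cutting off $V$ away from $U$, we may assume that $V\in C_c^\infty(\R^d)$. Let the ball $|q|<\varrho$ contain the support of $V$ and the positions occurring in $U$. All estimates are uniform for small $\eps\ge0$. A function is called \emph{flat} if it and all its derivatives in $(P,q)$ are $O(|P|^k)$ for every $k$.

Define $S_P(q,\xi)=(q_1,P-p_1)$, where $(p_1,q_1)=\phi(P+\xi,q)$. This map reverses the symplectic form, and $S_0^2=\mathrm{id}$ by reversibility of the flow. For a smooth function $u$, define $T$, $e$ and $\cR$ by
\begin{gather*}
S_P\big(q,u_q(P,q)\big)=\big(T,\ u_q(P,T)-e\big),\\
\cR(P,q)=u(P,q)+u(P,T)-P\cdot(T-q)+L(q,T).
\end{gather*}
Differentiation gives
\begin{equation}\label{eq:res}
\cR_q=T_q^Te,\qquad \cR_P=u_P(P,q)+u_P(P,T)-(T-q)+T_P^Te .
\end{equation}
If $T_q$ is invertible and $\cR=0$ on an open set, then the exact flow satisfies (\ref{eq:svs}) there. So we have to solve $\cR=0$.

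\emph{Step 1: a solution up to a flat error.} For $u=-L(q,q)/2$ and $P=0$, we have $T=q$, $e=0$, $\cR=0$ and $\cR_P=0$. Adding to $u$ a term $w$ that is a homogeneous polynomial of degree $k\ge2$ in $P$ changes $\cR$ by $2w+O(|P|^{k+1})$, because $T-q$ and $e$ are $O(|P|)$. This determines a formal solution in powers of $P$, with no linear term and with coefficients smooth in $(q,\eps)$. It equals $|P|^2/4$ when $\eps=0$, and also when $q$ is outside the support of $V$.

By Borel's lemma, there is a smooth function with this expansion of the form
\[
\hat u=|P|^2/4+\eps\,\hat w(P,q,\eps),
\]
where $\hat w=0$ for $|q|\ge\varrho$. Since $L(q,q)=-\eps V+O(\eps^2)$, we have $\hat w=V/2+O(\eps+|P|^2)$. In Steps 2 and 3, $T$ and $e$ refer to $\hat u$. Since $T=q$ for $P=0$ and $T=q+P$ for $\eps=0$,
\begin{equation}\label{eq:T}
T=q+P+O(\eps|P|),\qquad T_q=\mathrm{Id}+O(|P|).
\end{equation}
For small $P$, the map $T(P,\cdot)$ is therefore a diffeomorphism of $\R^d$, and $e$ is flat by (\ref{eq:res}).

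\emph{Step 2: transport of the graph.} Use the coordinates $(q,\eta)$ with $\eta=\xi-\hat u_q(P,q)$, so that $S_P(q,0)=(T,-e)$. For $0\le s\le1$, put
\[
S_{P,s}(q,\eta)=S_P(q,\eta)+(1-s)\big(0,e(P,q)\big).
\]
All derivatives of positive order of this map are bounded for small $P$, and $S_{0,s}^2=\mathrm{id}$. So the Jacobian of $S_{P,s}^2$ is $\mathrm{Id}+O(|P|)$. Put $c=4\varrho+9$. Then the Jacobians of $S_{P,s}^j$ are bounded for $P\ne0$ and $j\le2c/|P|$, and the following estimates are uniform in this range.

Let $x_j=S^j_{P,s}(q,0)$. Each derivative of $x_j$ in $(P,q,s)$ solves the linearized recursion, with an inhomogeneous term that is a polynomial in derivatives of lower order and has bounded coefficients. Summing $O(1/|P|)$ such terms, we find by induction on the order that each derivative is bounded by a power of $1/|P|$. If the derivative contains $\partial_s$, then each inhomogeneous term has as a factor $e$, a derivative of $e$, or a lower derivative containing $\partial_s$. A second induction shows that these derivatives are $O(|P|^k)$ for every $k$.

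Integrating in $s$, we conclude that $S_P^j(q,0)-(T^j(q),0)$ is flat. By (\ref{eq:T}) and the same argument, the derivatives of $T^{-j}$ are bounded by powers of $1/|P|$. Hence, for small $P\ne0$, the manifold $\Lambda_j=S_P^j(\{\eta=0\})$ is the graph of a flat map $\eta=v_j(P,q)$. It is Lagrangian, so $v_j$ is a gradient in $q$.

\emph{Step 3: the graphs stabilize.} Let $j\ge c/|P|$ and $|q'|\le\varrho+2$. The point of $\Lambda_j$ above $q'$ is $S_P^j(q,0)$ for some $q$ with $|T^j(q)|\le\varrho+3$. By (\ref{eq:T}), each application of $T$ advances by at least $|P|/2$ in the direction of $P$. Hence $|q|>\varrho+1$. There the motion is free, so $(q,0)=S_P(q-P,0)$. The point above $q'$ therefore also lies on $\Lambda_{j+1}$.

It follows that, on $|q|\le\varrho+2$, the maps $v_j$ with $c\le j|P|\le2c$ all coincide. Call their common value $v(P,q)$. It is smooth for small $P\neq0$, because one $j$ serves locally. It is flat, so it extends smoothly by zero to $P=0$.

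Put $u=\hat u+\int_0^1v(P,tq)\cdot q\,dt$. Since $S_P\Lambda_j=\Lambda_{j+1}$, the defect $e$ of $u$ vanishes for $|q|<\varrho+1$. By (\ref{eq:res}), its residual $\cR$ there is a flat function of $P$ alone. Subtracting $\cR/2$ from $u$ leaves its map $T$ unchanged and makes the residual zero.

\emph{Step 4: the original variables.} Set $\eps=h^2$ and $K=2h^{-2}u(hp,q)$. For bounded $p$ and $|q|<\varrho+1$,
\[
K=|p|^2/2+2\hat w(hp,q,h^2)+O(h^2)=H+O(h^2)
\]
in every $C^k$ norm. Let $K_h=H+\chi\,(K-H)$, where $\chi$ is a fixed cut-off function with compact support in this region that equals $1$ near $U$. The Hessian of $K_h$ is bounded uniformly in $h$. So for small $h$, equations (\ref{eq:sv}) have a unique solution, which is smooth in $(p_0,q_0)$ and lies within $O(h)$ of the initial point on $U$. Since $\cR=0$, this solution is the exact flow.
\end{proof}

\begin{example}
Theorem \ref{thm:exist} applies to the Kepler problem, $V=-1/|q|$, on every compact set without collisions. It also applies to the pendulum on every compact subset of the plane.
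\end{example}

\subsection{Pendulum on the cylinder}

The preceding proof uses the fact that the orbits of $T$ come from infinity. If $q$ is an angle they return, and the conclusion changes.

\begin{theorem}\label{thm:cyl}
Let $H=p^2/2-\cos q$ and $p_*,\delta>0$. There are $h_1>0$ and a set $E'\subset(0,h_1)$, whose only possible accumulation point is $0$, with the following property. For $h\in(0,h_1)\setminus E'$, the St\"ormer--Verlet method has no network target $K\in C^1(\R^2)$ on the band $|p-p_*|<4\delta$ that is $2\pi$-periodic in $q$ and whose stage satisfies $|p_{1/2}-p_0|\le\delta$.
\end{theorem}

The bound on the stage holds whenever $h\sup|K_q|\le2\delta$.

\begin{proof}
Let $N=2M$ be an even integer nearest to $2\pi/(p_*h)$, and put $\omega=2\pi/N$. Choose $h_1$ so that $h<\delta$, $|\omega/h-p_*|<\delta/2$ and $8Nh^2\le1$ for $h<h_1$.

\emph{Step 1: a target gives a continuum of cycles.} Suppose that $K$ exists. For every $q$ and every $\bar p$ with $|\bar p-p_*|\le2\delta$, the intermediate value theorem gives $p_0$ in the band with $p_{1/2}(p_0,q)=\bar p$. Necessarily $p_0=\bar p+\frac h2K_q(\bar p,q)$. Let $T_{\bar p}(q)$ be the position component of $\phi_h(p_0,q)$. It is continuous in $(\bar p,q)$, commutes with the shift by $2\pi$, and satisfies
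\[
|T_{\bar p}(q)-q-h\bar p|\le h\delta+h^2/2 .
\]
So $T_{\bar p}(q)-q$ is less than $\omega$ for $\bar p=p_*-2\delta$, and greater than $\omega$ for $\bar p=p_*+2\delta$. Hence for every $q_0$ there is a $\bar p$ such that $q_n=T_{\bar p}^n(q_0)$ satisfies $q_{n+N}=q_n+2\pi$. Extend the sequence to all integers $n$ by this relation.

We pass to the scaled variables, with $P=h\bar p$. The unknown function can be eliminated from (\ref{eq:svs}), which leaves
\begin{equation}\label{eq:cycle}
p^+(q_{n-1},q_n)+p^-(q_n,q_{n+1})=2P,\qquad \sum_{n=0}^{N-1}(-1)^n(q_{n+1}-q_n)=0 .
\end{equation}
The second identity uses the periodicity of $u_P$.

\emph{Step 2: reduction to one function.} Let $X$ be the space of $N$-periodic sequences whose even and odd subsequences both have mean zero. The second identity in (\ref{eq:cycle}) says that $q_n=\vt+n\omega+\eta_n$ with $\vt\in\R$ and $\eta\in X$. For given $(\vt,\eps)$, consider the system
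\begin{equation}\label{eq:aux}
p^+(q_{n-1},q_n)+p^-(q_n,q_{n+1})=2P+(-1)^n\beta
\end{equation}
in the unknowns $(\eta,P,\beta)\in X\times\R^2$.

For $|\eps|\le1$, the solution of $\ddot x=-\eps\sin x$ with $x(0)=q$ and $x(1)=q'$ is unique and analytic in $(q,q',\eps)$. It is $\frac87$-Lipschitz in $(q,q')$ for the maximum norm, because the Green operator has norm $\frac18$. Moreover
\[
p^-=q'-q+\eps\int_0^1(1-t)\sin x\,dt,\qquad p^+=q'-q-\eps\int_0^1t\sin x\,dt .
\]
So the left side of (\ref{eq:aux}) is $2\omega+\eta_{n+1}-\eta_{n-1}+\eps r_n(\eta)$, where $r$ is $2$-Lipschitz.

The operator $\eta\mapsto(\eta_{n+1}-\eta_{n-1})$ is invertible on $X$, with inverse of norm at most $N$. The projection onto $X$ along the sequences $1$ and $(-1)^n$ has norm at most $2$. By the contraction principle, (\ref{eq:aux}) has exactly one solution when $4N|\eps|<1$. This solution is analytic in $(\vt,\eps)$ and $2\pi$-periodic in $\vt$.

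If a target exists, Step 1 shows that every real $q_0$ equals $\vt+\eta_0(\vt,h^2)$ for a zero $\vt$ of $\beta(\cdot,h^2)$. There are then uncountably many zeros, so $\beta(\cdot,h^2)\equiv0$.

We show next that the $M$-th Fourier coefficient of $\beta$ is not identically zero in $\eps$. It then has finitely many zeros in $[0,1/(8N)]$. Only finitely many $N$ occur when $h$ is bounded away from $0$, so the theorem will follow.

\emph{Step 3: the leading coefficient.} The parameters enter (\ref{eq:aux}) only through $Z=\eps e^{i\vt}$ and $Z'=\eps e^{-i\vt}$, and the solution is a power series in these two variables. We compute the coefficient of $Z^M$ in $\beta$. For this we set $Z'=0$, which replaces $\sin x$ by $e^{ix}/(2i)$.

With $\Delta=q'-q$, the boundary value problem now has the solution
\[
x=q+t\Delta+\sum_{k\ge1}(\eps e^{iq})^kx_k(t),\qquad x_1=\frac{e^{it\Delta}-1-t(e^{i\Delta}-1)}{2i\Delta^2}.
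\]
By induction, $x_k$ is a $\Q(i)$-linear combination of terms $\Delta^{-j}t^le^{i(at+b)\Delta}$, with nonnegative integers $a,b,l$ and $j\ge2k$. Indeed, every forcing term has $a\ge1$. It therefore has a particular solution of the same form with at least two more factors $\Delta^{-1}$, from which we subtract the linear interpolant. Differentiation in $t$ costs at most one factor $\Delta^{-1}$. Hence
\[
p^-=\Delta+\frac{\eps e^{iq}}{2\Delta}+\cdots,\qquad p^+=\Delta+\frac{\eps e^{iq'}}{2\Delta}+\cdots,
\]
where each omitted term contains $\Delta^{-1}$ to a higher power than $\eps$.

Insert $\Delta=\omega+\eta_{n+1}-\eta_n$ and solve (\ref{eq:aux}) in powers of $Z$. For $1\le k\le M$, the forcing at order $Z^k$ is a multiple of $e^{ikn\omega}$. For $k<M$, it determines the corresponding term of $\eta$ after division by $2i\sin k\omega$. For $k=M$ we have $e^{iMn\omega}=(-1)^n$, and it determines the coefficient of $\beta$.

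By induction, the coefficient found at order $k$ is a polynomial in $1/\omega$ over the number field $\Q(i,e^{i\omega})$, with no terms of degree less than $k$. The omitted terms, and the corrections in $\Delta^{-1}=\omega^{-1}-(\eta_{n+1}-\eta_n)\omega^{-2}+\cdots$, affect only degrees greater than $k$. So the terms of degree exactly $k$ are those obtained from
\[
\eta_{n+1}-\eta_{n-1}+\frac{Ze^{in\omega}}{\omega}\,e^{i\eta_n}=(-1)^n\beta+O(Z^{M+1}).
\]

Put $s=-Ze^{in\omega}/(2\omega)$ and $i\eta_n=\sum_{k<M}c_ks^k$. Let $d_k$ be the coefficient of $s^k$ in $s\exp(\sum_{j<M}c_js^j)$. The equations for $k<M$ read $c_k\sin(\pi k/M)=d_k$. Since $d_1=1$ and these sines are positive, all the $c_k$ are positive, and so is $d_M$. The term of order $M$ on the left side is $-2d_Ms^M$.

Thus the coefficient of $Z^M$ in $\beta$ is the value of a nonzero polynomial with algebraic coefficients at $1/\omega=M/\pi$. Since $\pi$ is transcendental, this value is not zero.
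\end{proof}

\section{Conclusion}

A symplectic integrator gives an HNet a formal target, but not always an exact one. For the two methods studied here, zero loss imposes conditions along the cycles of an auxiliary dynamical system. The pendulum violates them near its equilibrium for the two-stage Gauss method, and along its rotations for the St\"ormer--Verlet method, under the hypotheses of Theorems \ref{thm:gauss} and \ref{thm:cyl}. For the St\"ormer--Verlet method applied to $|p|^2/2+V(q)$ in Euclidean space there are no such cycles, and smooth targets exist on compact sets for small steps.

Some questions remain open. The exceptional sets $E$ and $E'$ are countable, but we have not shown that they are empty, so the theorems do not decide a prescribed step such as $h=0.1$. The counterexamples have one degree of freedom. Finally, the methods of Theorem \ref{thm:order} are specially constructed, and Gauss methods with three or more stages are not covered.

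\end{document}
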